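# A sharp norm-free Bahadur–Kiefer law for the Nadaraya empiric-quantile processes

Claude

*Autonomous unpublished manuscript*

The Bahadur–Kiefer process $\hat R_n$ of Nadaraya's estimator is studied, on a compact subinterval of $(0,1)$, in all separable Banach spaces of continuous functions that carry the Brownian bridge. The density is assumed smooth and positive, the kernel smooth, centred and compactly supported, and the bandwidth $\lambda_n$ regularly varying with index in $(-1,-1/4)$. We find an explicit sequence $\rho_n$ such that the norm of $\hat R_n$ is almost surely $o(\rho_n)$ in every such space, and construct examples showing that no sequence of smaller order has this property. Consequently, the smoothed quantile process obeys Strassen's law in all these spaces if and only if eventually $\lambda_n\ge n^{-1/2}(\log n)^{-C}$ for some $C$. The smoothed empirical process does so for all the bandwidths considered.

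*Key words and phrases:* kernel empirical and quantile processes, Bahadur–Kiefer law, Strassen's law in strong norms, Gaussian measures.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with a common distribution function (d.f.) $F$ and density $f$. Nadaraya [14] proposed to estimate $F$ by

$$\hat F_n(x)=n^{-1}\sum_{i=1}^nG\Big(\frac{x-X_i}{\lambda_n}\Big),$$

where $G$ is a d.f. with density $k$ and $\lambda_n\to0$, and to estimate $F^{-1}(t)$ by $\hat F_n^{-1}(t)=\inf\{x:\hat F_n(x)\ge t\}$. The associated empirical, quantile and Bahadur–Kiefer (BK) processes are

$$\hat Z_n(t)=\sqrt n\,[\hat F_n(F^{-1}(t))-t],\qquad \hat Q_n(t)=\sqrt n\,f(F^{-1}(t))[\hat F_n^{-1}(t)-F^{-1}(t)],\qquad \hat R_n=\hat Z_n+\hat Q_n .$$

Put $\theta_n=(2\log\log n)^{1/2}$.

Without smoothing, the work of Bahadur [1] and Kiefer [9] shows that the supremum of the BK process has almost sure (a.s.) order $n^{-1/4}(\theta_n\log n)^{1/2}$. Limit theorems therefore pass from the empirical to the quantile process. One of them is Finkelstein's [7] Strassen-type law of the iterated logarithm (LIL).

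Ralescu [16] took up this programme for $\hat F_n$. He treated the Strassen-type LIL for $\hat Z_n$, then Kiefer's law for $\hat R_n$, and deduced the Strassen-type LIL for $\hat Q_n$. His example of a suitable bandwidth is $\lambda_n=n^{-\alpha}\log n$ with $\frac12<\alpha<1$. Related results for smoothed processes are due to Csörgő and Horváth [3], Mason and Swanepoel [12], and Fernandes, Guerre and Horta [6].

The results of [16] concern the supremum norm. Smoothing, however, makes much stronger norms available. Fix a nondegenerate compact interval $J\subset(0,1)$. Call a separable Banach space $\mathcal E$ *admissible* if it is continuously embedded in $C(J)$ and contains almost every path of the Brownian bridge restricted to $J$. The separable Hölder spaces of order less than $\frac12$ are examples. Every admissible space contains the Cameron–Martin space of the bridge, hence all of $C^1(J)$.

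Two lines of earlier work bear on such norms.

(i) (Positive results.) Deheuvels and Lifshits [5] established Strassen's law for the Wiener process in general norms. Central limit theorems for smoothed or modified empirical processes over pregaussian classes were obtained by Radulović and Wegkamp [15], Giné and Nickl [8], and Mendelson and Zinn [13]. The last paper relies, as we do, on Talagrand's description [17] of continuous Gaussian processes. None of these results concerns the inverse $\hat F_n^{-1}$.

(ii) (An obstruction.) Deheuvels [4] found that small increments of the unsmoothed empirical and quantile processes at a fixed point can have different a.s. orders. This is the closest precedent for our examples, and the mechanism of Lemma 3.2 is his.

We ask *how far the Bahadur–Kiefer approximation extends when the supremum norm is replaced by an arbitrary admissible norm*. The answer is expressed by

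$$\rho_n=\min\{1,\theta_n\mu_n\}+(\log^+\mu_n)^{1/2},\qquad \mu_n=\frac1{\sqrt n\,\lambda_n}.\tag{1.1}$$

We assume that $f$ is positive near $F^{-1}(J)$, that $k$ is centred and compactly supported, that $f'$ and $k'$ are Lipschitz, and that $\lambda_n$ is regularly varying with index in $(-1,-\frac14)$. There are two results.

1. The Strassen-type LIL for $\hat Z_n$ holds in every admissible space.
2. In every admissible space $\|\hat R_n\|_{\mathcal E}=o(\rho_n)$ a.s., and no sequence of smaller order can replace $\rho_n$.

The second is the main result. It determines, within this range, exactly which bandwidths allow the passage from $\hat Z_n$ to $\hat Q_n$ in all admissible norms. The usual choice $n^{-1/3}$ does. The bandwidths in Ralescu's example do not.

Section 2 develops two tools and proves the first result. The BK law is Theorem 3.1 of Section 3, and Section 4 gives its consequences.

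## 2. Limit points of the smoothed empirical process in strong norms

The following conditions are in force throughout.

**Condition 2.1.** *On an open interval $I\supset F^{-1}(J)$, the density $f$ is positive and has a Lipschitz derivative.*

**Condition 2.2.**

- (i) *$k$ is a probability density vanishing outside $[-1,1]$, $\int xk(x)\,dx=0$, and $k'$ is Lipschitz on the line.*
- (ii) *$\lambda_n$ is regularly varying with index $-\alpha$, where $\frac14<\alpha<1$.*

The biweight kernel satisfies (i). Let $H$ be the set of restrictions to $J$ of the absolutely continuous functions $h$ on $[0,1]$ with $h(0)=h(1)=0$ and $\int_0^1(h')^2\le1$.

**Theorem 2.1.** *Under Conditions 2.1 and 2.2, for every admissible $\mathcal E$ the sequence $\{\hat Z_n/\theta_n\}$ is a.s. relatively compact in $\mathcal E$, with limit set $H$.*

We first fix notation. Positive constants $c,C$ may change from line to line and depend only on $F,J,k$ and $\{\lambda_n\}$. Statements about sequences disregard finitely many terms, and the probability space is enlarged when necessary.

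Write $\xi=F^{-1}$ and $X_i=\xi(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Let $D_n$ be the empirical d.f. of $U_1,\dots,U_n$ minus the identity, and set

$$Z_n=\sqrt nD_n,\qquad T_n=\hat F_n\circ\xi,\qquad q_n=F\circ\hat F_n^{-1}.$$

Fix compact intervals $J\subset J_1\subset J_2\subset F(I)$, each interior to the next. The supremum norm $\|\cdot\|$ is taken over $J_1$ for $T_n$, $\hat Z_n$ and their components. It is taken over $J$ for inverse functions and the processes built from them.

Put $\gamma_\lambda(t,s)=G((\xi(t)-\xi(s))/\lambda)$ and $\kappa_\lambda=\partial_t\gamma_\lambda$. For $t\in J_1$ and small $\lambda$, the kernel $\kappa_\lambda(t,s)$ vanishes unless $|t-s|\le C\lambda$, and almost everywhere

$$|\partial_t^i\kappa_\lambda|\le C\lambda^{-1-i}\quad(i=0,1,2),\qquad |\partial_\lambda\partial_t^i\kappa_\lambda|\le C\lambda^{-2-i}\quad(i=0,1).\tag{2.1}$$

With $\beta_\lambda(t)=\mathbf E\gamma_\lambda(t,U_1)-t$ we have

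$$\hat Z_n(t)=\int Z_n\big(F(\xi(t)-\lambda_nz)\big)\,dG(z)+\sqrt n\,\beta_{\lambda_n}(t),\tag{2.2}$$

and Taylor's formula gives

$$|\beta_\lambda|+|\beta_\lambda'|\le C\lambda^2,\qquad |\beta_\lambda''|+|\partial_\lambda\beta_\lambda|\le C\lambda.\tag{2.3}$$

Note that $\sqrt n\lambda_n^2\le n^{-c}$ and $n\lambda_n\ge n^c$. Bernstein's inequality on a grid of polynomial size and the Borel–Cantelli lemma show that a.s., for large $n$,

$$\|\hat Z_n-Z_n\|\le n^{-c},\qquad \|\hat Z_n^{(i)}\|\le C\lambda_n^{1/2-i}(\log n)^{1/2}\quad(i=1,2).\tag{2.4}$$

In particular $T_n'\to1$ uniformly. Thus $q_n$ is eventually the continuously differentiable inverse of $T_n$ on $J$, and $\hat Q_n$ lies in every admissible space.

Call a sequence of random functions $x_n$ *subgaussian* if there are events $\Omega_n$, a.s. occurring for all large $n$, on which $x_n\in C^1(J)$, and constants $c,u_0$ such that

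$$\mathbf P\Big\{\sup_n1_{\Omega_n}\Big|\int_J\phi\,dx_n\Big|>u\Big\}\le e^{-cu^2}\qquad\text{for all }u\ge u_0,\ \|\phi\|_{L^2(J)}\le1.\tag{2.5}$$

The events and constants must not depend on $\phi$. The sum of two subgaussian sequences is subgaussian. So is any sequence with $\|x_n'\|\le C$ eventually a.s.

**Lemma 2.1.** *If $\{x_n\}$ is subgaussian and a.s. bounded in $C(J)$, then it is a.s. relatively compact in any given admissible space, with the same limit points as in $C(J)$.*

*Proof.* We use the following theorem of Talagrand [17]. For a centred sample-continuous Gaussian process on a compact metric space, there are Gaussian variables $Y_m$ in its closed linear span, with $\mathbf EY_m^2\cdot\log m\to0$, such that every variable of the process is an $L^2$-convergent sum $\sum p_mY_m$ with $p_m\ge0$ and $\sum p_m\le1$.

Apply it to $x^*(B)$, where $B$ is the bridge and $x^*$ ranges over the dual unit ball of $\mathcal E$ with its weak-star topology. If $t_-$ is the left end of $J$, then $Y_m=a_mB(t_-)+\int_J\phi_m\,dB$ with $a_m^2+\|\phi_m\|_2^2\le C\,\mathbf EY_m^2$. Any $x\in C^1(J)$ is a Bochner integral $\mathbf E[BY]$ with $Y$ square integrable. Hence

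$$\|x\|_{\mathcal E}\le C|x(t_-)|+\sup_m\Big|\int\phi_m\,dx\Big|,\qquad \|\phi_m\|_2^2\log m\to0.\tag{2.6}$$

By (2.5) and the Borel–Cantelli lemma, the numbers $\sup_n1_{\Omega_n}|\int\phi_m\,dx_n|$ are a.s. finite and tend to zero as $m\to\infty$. The vectors $(\int\phi_m\,dx_n)_{m\ge1}$ therefore stay in a compact subset of $c_0$. By (2.6), $\{x_n\}$ is totally bounded in $\mathcal E$. The limit points agree because the embedding in $C(J)$ is continuous. ∎

To verify (2.5) we work on blocks $N\le n<2N$, with $N=2^j$, and put $\Lambda=\lambda_N$. For large $j$, all $\lambda_n$ in the block lie in $[\Lambda/2,2\Lambda]$. Divide the line into cells of length $\Lambda$, and for bounded $g$ supported by $J_2$ set

$$|g|_\Lambda=\Big(\Lambda\sum_{\text{cells}}\ \sup_{\text{cell}}g^2\Big)^{1/2}.$$

Suppose that $|\omega(t,s)|\le a/\Lambda$ and that $\omega(t,s)=0$ unless $|\psi(t)-s|\le C\Lambda$, where $\psi$ has slopes in $[\frac12,2]$. The Cauchy–Schwarz inequality, applied on each cell, gives

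$$\Big|\int\phi(t)\,\omega(t,\cdot)\,dt\Big|_\Lambda\le Ca\|\phi\|_2.\tag{2.7}$$

**Lemma 2.2.** *Let $Y_1,\dots,Y_{2N}$ be independent, and suppose that the expected number of them in each cell meeting $J_2$ is at most $CN\Lambda$. Let $\Omega$ be the event that the actual numbers obey such a bound, and put*

$$\Sigma(g)=N^{-1/2}\max_{n\le2N}\Big|\sum_{i\le n}\big(g(Y_i)-\mathbf Eg(Y_i)\big)\Big|.$$

*Let $\Gamma$ be a class of functions with $|g|_\Lambda\le\delta$ which, for each $\varepsilon\le\delta$, is covered by $(A\delta/\varepsilon)^4$ balls of radius $\varepsilon$, where $A\ge1$. Then*

$$\mathbf P\big(\Omega\cap\{\sup\nolimits_\Gamma\Sigma>u\delta\}\big)\le CA^8e^{-cu^2},\qquad u\ge1.$$

*Proof.* Since $e^{x-x^2/2}\le1+x+x^2/2$, any centred $\zeta$ satisfies $\mathbf E\exp(\zeta-\zeta^2/2-\mathbf E\zeta^2/2)\le1$ (cf. [2]). For $\zeta_i=g(Y_i)-\mathbf Eg(Y_i)$ we have $\sum(\zeta_i^2+\mathbf E\zeta_i^2)\le CN|g|_\Lambda^2$ on $\Omega$. The maximal inequality for the resulting exponential supermartingales yields

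$$\mathbf P\big(\Omega\cap\{\Sigma(g)>u|g|_\Lambda\}\big)\le2e^{-cu^2}.$$

Chain the seminorm $\Sigma$ along nets of radii $2^{-l}\delta$, $l\ge0$. At level $l$ there are at most $A^82^{8l}$ links, each of length at most $C2^{-l}\delta$. Allow each the value $cu(l+1)2^{-l}\delta$. The exceptional probability is at most $\sum_l2A^82^{8l}e^{-cu^2(l+1)^2}$, which proves the claim. ∎

*Proof of Theorem 2.1.* Let $\|\phi\|_2\le1$ and $g_\lambda=\int_J\phi(t)\kappa_\lambda(t,\cdot)\,dt$. By (2.3), on each block $|\int\phi\,d\hat Z_n|\le\Sigma(g_{\lambda_n})+1$, with $Y_i=U_i$. By (2.1) and (2.7),

$$|g_\lambda|_\Lambda\le C,\qquad |g_\lambda-g_{\bar\lambda}|_\Lambda\le C|\lambda-\bar\lambda|/\Lambda .$$

The event $\Omega$ a.s. holds for all large $j$. Lemma 2.2 bounds the probability that it holds and $\sup_\lambda\Sigma(g_\lambda)>u\theta_N$ by $Cj^{-cu^2}$. Summing over $j$ shows that $\{\hat Z_n/\theta_n\}$ is subgaussian. By (2.4) and Finkelstein's theorem [7], it is a.s. relatively compact in $C(J)$ with limit set $H$. Lemma 2.1 completes the proof. ∎

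**Remark 1.** The end points of $[0,1]$ are excluded because the kernel moves mass across the ends of the support. When the support is bounded, $\hat Z_n$ need not vanish at $0$ and $1$, so it need not belong to a space carrying the bridge on $[0,1]$.

## 3. The main result

We now determine the best rate that is valid in all admissible spaces.

**Theorem 3.1.** *Assume Conditions 2.1 and 2.2, and define $\rho_n$ by (1.1).*

(a) *For every admissible $\mathcal E$,*

$$\lim_{n\to\infty}\rho_n^{-1}\|\hat R_n\|_{\mathcal E}=0\quad\text{a.s.}$$

(b) *For every positive sequence $\varepsilon_n\to0$ there is an admissible $\mathcal E$ such that*

$$\limsup_{n\to\infty}(\varepsilon_n\rho_n)^{-1}\|\hat R_n\|_{\mathcal E}=\infty\quad\text{a.s.}$$

*Proof.* As in [16], introduce

$$Q_n^*(t)=\sqrt n\,(q_n(t)-t),\qquad R_n^*=\hat Z_n+Q_n^*=\hat Z_n-\hat Z_n\circ q_n.$$

With $e=q_n(t)-t$, Taylor's formula gives

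$$\hat R_n(t)-R_n^*(t)=\frac{\sqrt n\,e^2}{\xi'(t)}\int_0^1(1-r)\,\xi''(t+re)\,dr.$$

Since $\xi''$ is Lipschitz and $|e|\le C\theta_n/\sqrt n$, it follows from (2.4) that a.s., for large $n$,

$$\|R_n^*\|+\|\hat R_n-R_n^*\|+\|(\hat R_n-R_n^*)'\|\le C(n\lambda_n)^{-1/2}\log n\le n^{-c}\min\{1,\mu_n\}.\tag{3.1}$$

The remainder of the proof has two parts.

### (i) The upper bound

By (3.1) and Lemma 2.1, it suffices to show that $\{R_n^*/\rho_n\}$ is subgaussian. Fix $\phi$ with $\|\phi\|_2\le1$. None of the exceptional events discarded below depends on $\phi$.

**Case A: $\alpha\le\frac12$.** Here $\mu_n\le n^{o(1)}$, and consequently $\mu_n\le n^{o(1)}\rho_n$.

*Step 1. Separating two scales.* On the block $N\le n<2N$ put $b=\Lambda^{3/5}$ and $V_i=U_i-b\eta_i$. The $\eta_i$ are independent, have density $k$, and are independent of the sample. Given $V=(V_i)_{i\le2N}$, the $U_i$ are independent. If $V_i\in[b,1-b]$, the conditional d.f. of $U_i$ is $G((\cdot-V_i)/b)$, so that

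$$\mathbf E[\gamma_\lambda(t,U_i)^p\mid V]=\int G\Big(\frac{F(\xi(t)-\lambda z)-V_i}{b}\Big)\,d(G^p)(z),\qquad p=1,2.\tag{3.2}$$

For $r=1,2$, the $r$th derivative of (3.2) in $t$ is $O(b^{-r})$. When $|V_i-t|>Cb$, the variable $\gamma_\lambda(t,U_i)$ equals $0$ or $1$ and is determined by $V_i$.

Set

$$\Phi_n=\mathbf E[T_n\mid V],\qquad \ell(t)=\Phi_n(t)-t,\qquad v=T_n-\Phi_n,\qquad \bar D_n=\mathbf E[D_n\mid V],$$

and abbreviate $\lambda_n$ to $\lambda$. Write $x_n\preceq y_n$ if $\mathbf P\{x_n>n^\varepsilon y_n\}=O(n^{-p})$ for all $\varepsilon,p>0$. The functions $\ell,v,\bar D_n$ are averages of independent identically distributed terms. Bernstein's inequality on a polynomial grid, with (2.1), (2.3) and (3.2), gives

$$\begin{gathered}
\|\ell\|\preceq n^{-1/2},\qquad \|\ell'\|+\sup_{J_2}|\bar D_n'|\preceq(nb)^{-1/2},\qquad \|\ell''\|\preceq(nb^3)^{-1/2}+\lambda,\\
\|v\|\preceq(b/n)^{1/2},\qquad \|v'\|\preceq(n\lambda)^{-1/2},\qquad \|v''\|\preceq(n\lambda^3)^{-1/2},\\
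\sup_{s,t\in J_1}\frac{|v''(s)-v''(t)|}{|s-t|+1/n}\preceq(n\lambda^5)^{-1/2}.
\end{gathered}\tag{3.3}$$

To control the dependence on $n$, let

$$\Xi_j=1+\sqrt N\,\mathbf E\Big[\sup|D_N|+\max_{N\le m<n\le2N}\frac{\sup|D_n-D_m|}{((n-m)/N)^{1/3}}\ \Big|\ V\Big].$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sqrt N\sup|D_n-D_m|$ has Gaussian tails on the scale $((n-m)/N)^{1/2}$. Dyadic chaining in $n$, followed by Jensen's inequality, gives

$$\sup_j\mathbf E\exp(c\,\Xi_j^2)<\infty.\tag{3.4}$$

Thus the following $V$-measurable properties a.s. hold for all large $j$, and we assume them from now on:

- $\Xi_j\le C\theta_N$;
- every interval of length $b$ contains at most $CNb$ of the $V_i$;
- $\|\ell'\|+\sup_{J_2}|\bar D_n'|\le N^{-1/8}\min\{1,\mu_N\}$ throughout the block.

The inverse $\psi_n=\Phi_n^{-1}:J\to J_1$ is then well defined and $V$-measurable.

*Step 2. An expansion.* Since $q_n'=1/T_n'(q_n)$ and $T_n'=1+\ell'+v'$,

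$$\frac{(R_n^*)'}{\sqrt n}=v'-v'(q_n)+v'(q_n)^2+O\big(\|q_n-\mathrm{id}\|\,\|\ell''\|+\|\ell'\|^2+\|\ell'\|\,\|v'\|+\|v'\|^3\big).$$

The identity $T_n(q_n)-T_n(\psi_n)=-v(\psi_n)$ gives

$$q_n-\psi_n=-v(\psi_n)+O\big(\|v\|(\|\ell'\|+\|v'\|)\big).$$

Expand $v'(q_n)$ about $\psi_n$. By (3.3), all the resulting errors, multiplied by $n\lambda$, are

$$\preceq\ \lambda^{1/10}+\sqrt n\lambda^2+(\lambda/b)^{1/2}+(n\lambda)^{-1/2}+\mu_nb^{1/2}+\mu_n\lambda^{1/10}.$$

The last two terms come from $\|v\|\,\|v'\|\,\|v''\|$ and from the second-order Taylor remainder, respectively. Each term is at most $n^{-c}$. With $w=(v')^2+vv''=\frac12(v^2)''$, we obtain a.s., for large $n$,

$$\big\|(R_n^*)'-\sqrt n\,(v'-v'\circ\psi_n)-\sqrt n\,w\circ\psi_n\big\|\le n^{-c}\mu_n\le\rho_n.\tag{3.5}$$

*Step 3. The quadratic term.* We have

$$\mathbf E[v(t)^2\mid V]=n^{-2}\sum_{i\le n}\mathrm{Var}(\gamma_\lambda(t,U_i)\mid V).$$

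Only $O(nb)$ terms are nonzero near a given $t$, and by (3.2) each has second derivative $O(b^{-2})$. Hence

$$\sqrt n\,\|\mathbf E[w\mid V]\|\le C\mu_n\lambda/b\le\rho_n.$$

Fix a small $\varepsilon>0$ and let $\bar w$ be $w$ truncated at $\pm n^{\varepsilon-1}b^{1/2}\lambda^{-3/2}$. By (3.3) and the deterministic bound $\|w\|\le n^C$, a.s. for large $n$ we have $w=\bar w$ and $\mathbf E[\|w-\bar w\|\mid V]\le n^{-2}$.

Cut $J$ into intervals of length $Cb$, with $C$ large. Given $V$, the integrals of $\phi\cdot\bar w\circ\psi_n$ over the even intervals are independent, and so are those over the odd intervals. By Hoeffding's inequality,

$$\sqrt n\int\phi\cdot\big(\bar w-\mathbf E[\bar w\mid V]\big)\circ\psi_n$$

has Gaussian tails on the scale $Cn^\varepsilon\mu_n\lambda^{1/10}\le n^{-c}\rho_n$. The probability that its modulus exceeds $u\rho_n$ is at most $4\exp(-cu^2n^c)$. Summing over $n$ gives (2.5) for the quadratic term divided by $\rho_n$.

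*Step 4. The linear term.* Put

$$g_{\psi,\lambda}(s)=\int_J\phi(t)\,[\kappa_\lambda(t,s)-\kappa_\lambda(\psi(t),s)]\,dt,\qquad g_n=g_{\psi_n,\lambda_n}.$$

Then

$$\sqrt n\int\phi\,(v'-v'\circ\psi_n)=n^{-1/2}\sum_{i\le n}\big(g_n(U_i)-\mathbf E[g_n(U_i)\mid V]\big).\tag{3.6}$$

A direct union bound over the blocks would lose a factor $\theta_n$. The next lemma avoids this loss by showing that different blocks involve essentially different frequencies of $\phi$.

**Lemma 3.1.** *There are numbers $s_j=s_j(\phi)>0$, with $\sum_js_j^2\le1$, that have the following property for large $j$. Let $0<M\le N^{-1/4}/\Lambda$ and $\lambda,\bar\lambda\in[\Lambda/2,2\Lambda]$. Suppose that $\psi$ and $\bar\psi$ both satisfy*

$$\|\psi-\mathrm{id}\|\le M\Lambda,\qquad \|\psi'-1\|\le N^{-1/10}\min\{1,M\}.$$

*Then*

$$|g_{\psi,\lambda}|_\Lambda\le C\min\{1,Ms_j\},\qquad |g_{\psi,\lambda}-g_{\bar\psi,\bar\lambda}|_\Lambda\le C\,\frac{\|\psi-\bar\psi\|+M|\lambda-\bar\lambda|}{\Lambda}.$$

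*Proof.* Extend $e=\psi-\mathrm{id}$ beyond $J$ by letting it return linearly to zero, keeping the same bounds. Its support then lies in a small neighbourhood of $J$. We have

$$g_{\psi,\lambda}=-\int_0^1\!\!\int\phi(t)\,\omega_r(t,\cdot)\,dt\,dr,\qquad \omega_r(t,s)=e(t)\,(\partial_t\kappa_\lambda)(t+re(t),s).$$

The dependence on $\lambda$ is bounded using this formula, (2.1) and (2.7). The dependence on $\psi$ is bounded in the same way, by differentiating along the segment from $\psi$ to $\bar\psi$. Applying (2.7) to the two terms defining $g_{\psi,\lambda}$ gives $|g_{\psi,\lambda}|_\Lambda\le C$.

For the remaining estimate, note that

$$|\omega_r|\le CM/\Lambda,\qquad |\partial_t\omega_r|\le CM/\Lambda^2,\qquad \Big|\int\omega_r(t,s)\,dt\Big|\le C\|e'\|(1+M)\le CMN^{-1/10},$$

where the last bound follows by integration by parts. Extend $\phi$ by zero to $[0,1]$ and take its Haar decomposition $\phi=\sum_{l\ge0}\Delta_l$. Thus $\Delta_l$ is constant on dyadic intervals of length $h=2^{-l}$ and, for $l\ge1$, has mean zero on those of length $2h$.

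If $h\le\Lambda$, the zero means, the bound on $\partial_t\omega_r$ and (2.7) give

$$\Big|\int\Delta_l\,\omega_r\,dt\Big|_\Lambda\le CM(h/\Lambda)\|\Delta_l\|_2 .$$

If $h>\Lambda$, then $\Delta_l$ is constant on the support of $\omega_r(\cdot,s)$, except when $s$ lies in one of $O(1)$ cells attached to each multiple of $h$. Use the bound on $|\omega_r|$ in those cells and the bound on $\int\omega_r$ elsewhere. This gives

$$\Big|\int\Delta_l\,\omega_r\,dt\Big|_\Lambda\le CM\big((\Lambda/h)^{1/2}+N^{-1/10}\big)\|\Delta_l\|_2 .$$

We may therefore take for $s_j$ a small constant multiple of

$$jN^{-1/10}+\sum_l\min\{2^l\Lambda,(2^l\Lambda)^{-1}\}^{1/2}\|\Delta_l\|_2 .$$

Since $\Lambda=\lambda_{2^j}$ decreases geometrically and $\sum\|\Delta_l\|_2^2\le1$, the Cauchy–Schwarz inequality bounds the sum of the squares uniformly in $\phi$. ∎

Take $M=C\mu_N\Xi_j$ with $C$ large. By (2.2),

$$\Phi_n(t)=t+\beta_{\lambda_n}(t)+\int\bar D_n\big(F(\xi(t)-\lambda_nz)\big)\,dG(z).$$

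The properties assumed in Step 1 show that every $\psi_n$ in the block satisfies the hypotheses of Lemma 3.1, and that

$$\|\psi_n-\psi_m\|\le2\|\Phi_n-\Phi_m\|\le CM\Lambda\Big[\Big(\frac{|n-m|}N\Big)^{1/3}+\frac{|\lambda_n-\lambda_m|}\Lambda\Big].$$

Put $a=\min\{1,M\}$ and $\sigma=\min\{1,(1+M)s_j\}$. Conditionally on $V$, Lemma 2.2 applies to the $U_i$ and the class $\{g_n\}$, with $\delta=Ca\sigma$ and $A=C(1+M)/\sigma$. Moreover, $\Xi_j\le C\theta_N$ implies $\rho_n\ge ca(\log(3+\mu_N))^{1/2}$.

Hence, for $u\ge u_0$, the conditional probability that $\Omega$ holds and (3.6) exceeds $u\rho_n$ in modulus somewhere in the block is at most

$$C\Big(\frac{1+M}\sigma\Big)^8\exp\Big(-\frac{cu^2\log(3+\mu_N)}{\sigma^2}\Big)\le Ce^{-cu^2}\,\frac{(1+M)^8\sigma^2}{(1+\mu_N)^{10}}\le Ce^{-cu^2}s_j^2\,\Xi_j^{10}.$$

Take expectations, use (3.4), and sum over $j$. This proves (2.5) for the linear term divided by $\rho_n$. In view of (3.5), Case A is complete.

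**Case B: $\alpha>\frac12$.** Now $\rho_n\asymp(\log n)^{1/2}$. Since $\{\hat Z_n/\theta_n\}$ is subgaussian, it remains to treat $Q_n^*/(\log n)^{1/2}$.

For each $n$, represent the uniform order statistics as $S_i/S_{n+1}$, where $S_1<S_2<\cdots$ is a Poisson process of unit rate. For large real $m$ and integers $i>5m$, let

$$\Pi_m(x)=\sum_lG\Big(\frac{x-S_l}m\Big),\qquad \pi_m=\Pi_m^{-1},\qquad d_i=\frac1m\Big(1+\max_{|l|\le5m}|S_{i+l}-S_i-l|\Big).$$

For $y\in[i,i+1]$ we have $S_i-m\le\pi_m(y)\le S_{i+1}+m$.

Suppose that $d_i\le c_1$, where $c_1$ is a small constant. Then $\pi_m'(y)$ is a function of $m$, $y-i$ and the differences $S_{i+l}-S_i$, $|l|\le5m$. Comparing $\Pi_m'$ with a Riemann sum for $\int k$ gives $|\pi_m'(y)-1|\le Cd_i$. Define

$$\zeta_m(y)=(\pi_m'(y)-1)\,1\{d_i\le c_1\},\qquad i=\lfloor y\rfloor .$$

The maximal form of Bernstein's inequality gives $\mathbf P\{d_i>x\}\le Ce^{-cmx^2}$ for $0\le x\le1$. Thus $\zeta_m(y)$ has Gaussian tails on the scale $m^{-1/2}$.

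The mean $z_m(y)=\mathbf E\zeta_m(y)$ has period one. Extend it periodically. We claim that

$$\int_0^1|z_m|\le Ce^{-cm}.\tag{3.7}$$

Let $\chi=\operatorname{sign}z_m$. Since $d\pi_m$ is the image of Lebesgue measure under $\Pi_m$, for integers $i'>i>5m$ we have

$$\int_{[i,i')}\chi\,d\pi_m=\int_{\pi_m(i)}^{\pi_m(i')}\chi(\Pi_m(x))\,dx.\tag{3.8}$$

On the left, each unit interval contributes $\int_0^1\chi+\int_0^1|z_m|+O(e^{-cm})$ in expectation. The error accounts for the event $d_i>c_1$, using the bound $S_{i+1}-S_i+2m$ on the mass of $[i,i+1)$.

On the right, $\mathbf E\chi(\Pi_m(x))$ is the same for all $x\ge m$. The values $G((x-S_l)/m)$ that lie in $(0,1)$ form a Poisson process whose intensity dominates $m/\sup k$ times Lebesgue measure. Split off an independent homogeneous process of that intensity. If it is nonempty, $\Pi_m(x)$ is uniform modulo one. Therefore $\mathbf E\chi(\Pi_m(x))=\int_0^1\chi+O(e^{-cm})$.

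Take expectations in (3.8), divide by $i'$, and let $i'\to\infty$. Since $\mathbf E|\pi_m(i')-i'|=o(i')$, this proves (3.7).

Now let $t\in J$, $i=\lfloor nt\rfloor$, $m_i=n\lambda_nf(\xi(i/n))$ and $\delta_n=(n^{-1}\log n)^{1/2}$. Outside events of summable probability, $\max_{l\le n+1}|S_l-l|\le Cn\delta_n$, and $d_i\le c_1$ with $m=m_i$ for all these $i$. As $\lambda_n\le\delta_n$, the order statistics of the sample then satisfy

$$\frac{X_{(i+l)}-X_{(i)}}{\lambda_n}=\frac{S_{i+l}-S_i}{m_i}+O(\delta_n),\qquad |l|\le5m_i.$$

By monotonicity of $G$,

$$\frac{\hat F_n^{-1}(t)-X_{(i)}}{\lambda_n}=\frac{\pi_{m_i}(nt)-S_i}{m_i}+O(\delta_n).$$

Since $k$ and $f$ are Lipschitz, $T_n'(q_n(t))=\Pi_{m_i}'(\pi_{m_i}(nt))+O(\delta_n)$. Consequently

$$(Q_n^*)'(t)=\sqrt n\,\zeta_{m_i}(nt)+O\big((\log n)^{1/2}\big),\tag{3.9}$$

uniformly in $t$ and with a nonrandom constant.

By (3.7), the mean of $\sqrt n\int\phi(t)\zeta_{m_{\lfloor nt\rfloor}}(nt)\,dt$ tends to zero uniformly in $\phi$. Cut $J$ into intervals of length $C\lambda_n$, with $C$ large. The contributions of alternate intervals are independent. By Minkowski's inequality, the contribution of an interval $J'$ has Gaussian tails on the scale

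$$C\lambda_n^{-1/2}\int_{J'}|\phi|\le C\|\phi1_{J'}\|_2 .$$

The whole integral thus exceeds $u(\log n)^{1/2}$ in modulus with probability at most $Cn^{-cu^2}$. Summing over $n$ and using (3.9) completes Case B and the proof of (a).

### (ii) The lower bound

Let $t_0$ be the midpoint of $J$. By the theorem of Komlós, Major and Tusnády [10], we may assume that there is a Brownian sheet $W$ such that

$$\sup_{0\le t\le1}|\sqrt nZ_n(t)-K(t,n)|=O(\log^2n)\quad\text{a.s.},\qquad K(t,n)=W(t,n)-tW(1,n).\tag{3.10}$$

Suppose first that $\{\mu_n\}$ is unbounded. As in [4], the idea is that $q_n(t_0)$ sweeps across many local increments of the empirical process before these have time to change.

**Lemma 3.2.** *Let $N\to\infty$ through any sequence of integers along which $\mu_N\to\infty$. There are numbers $h_N$ with $1/N\le h_N\le N^{-1/2}$ such that*

$$\mathbf P\Big\{\max_{N\le n\le2N}|\hat R_n(t_0+h_N)-\hat R_n(t_0)|\ge c\rho_Nh_N^{1/2}\Big\}\to1.$$

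*Proof.* Put

$$L=\min\{\mu_N,N^{1/100}\},\qquad h=(NL)^{-1/2},\qquad \Lambda'=N^{-1/2}L^{-1},\qquad N'=\lfloor(1+L^{-1/4})N\rfloor .$$

Then $\log L\asymp\rho_N^2$ and $\lambda_N\le\Lambda'$. Let $W_N=N^{-1/2}W(\cdot,N)$ and $t_l=t_0+lh$ for $|l|\le L^{3/2}$. All estimates below are uniform in $N\le n\le N'$ and in the window $|t-t_0|\le2LN^{-1/2}$.

We use the reflection inequality for $W$ and a union bound over $O(L^2)$ intervals. The increments of $W_N$ over distances at most $C\Lambda'$ are $O_P((\Lambda'\log L)^{1/2})$. Those of $N^{-1/2}W(\cdot,n)-W_N$ over distances at most $2h$ are $O_P((L^{-1/4}h\log L)^{1/2})$. Both quantities are $o_P(h^{1/2})$. So are the contributions of the bias, the error in (3.10), the term $tW(1,n)$, and the factor $(N/n)^{1/2}$. By (2.2),

$$\hat Z_n(s')-\hat Z_n(s)=W_N(t_{l+1})-W_N(t_l)+o_P(h^{1/2})\tag{3.11}$$

uniformly in $l$, $|s-t_l|\le\Lambda'$ and $|s'-t_{l+1}|\le\Lambda'$.

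Throughout the window, $\hat Z_n-Z_n(t_0)=O_P(L^{1/2}N^{-1/4})=o_P(1/L)$. Since $q_n(t)=t-n^{-1/2}\hat Z_n(q_n(t))$ and $\max_n\|\hat Z_n\|=O_P(1)$, it follows that

$$q_n(t)=t-D_n(t_0)+o_P(\Lambda'),\qquad t=t_0,\ t_0+h.\tag{3.12}$$

The sequence $D_n(t_0)$ moves in steps of size at most $2/N=o(\Lambda')$. Its displacement between $N$ and $N'$ is asymptotically normal, with standard deviation of order $hL^{3/8}$. Hence, with probability tending to one, $t_0-D_n(t_0)$ comes within $\Lambda'/2$ of each of $\lfloor L^{1/4}\rfloor$ consecutive points $t_l$.

The variables $h^{-1/2}(W_N(t_{l+1})-W_N(t_l))$ are independent and standard normal. Each exceeds $\frac12(\log L)^{1/2}$ with probability at least $L^{-1/6}$. The probability that some run of $\lfloor L^{1/4}\rfloor$ consecutive indices contains no such value is at most $3L^{3/2}\exp(-cL^{1/12})$, which tends to zero.

By (3.11) and (3.12), with probability tending to one there is therefore an $n$ for which

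$$\hat Z_n(q_n(t_0+h))-\hat Z_n(q_n(t_0))\ge\tfrac13(h\log L)^{1/2}.$$

On the other hand, (3.11) with $l=0$ gives $\hat Z_n(t_0+h)-\hat Z_n(t_0)=O_P(h^{1/2})$. This proves the lemma for $R_n^*$. By (3.1), passing to $\hat R_n$ changes the increment by at most $h$. ∎

Let $r_n$ be any positive sequence for which, along some sequence of integers $N$,

$$\mu_N\to\infty,\qquad \max_{N\le n\le2N}r_n=o(\rho_N).\tag{3.13}$$

Choose a subsequence $N_j$ such that this maximum is at most $j^{-3}\rho_{N_j}$ and the event in Lemma 3.2 fails with probability at most $2^{-j}$. Write $h_j$ for $h_{N_j}$ and define

$$y_j(x)=\frac{x(t_0+h_j)-x(t_0)}{j^2h_j^{1/2}},\qquad \mathcal E=\{x\in C(J):y_j(x)\to0\},\qquad \|x\|_{\mathcal E}=\|x\|+\sup_j|y_j(x)|.$$

This space is isometric to a closed subspace of $C(J)\times c_0$. It carries the bridge because $\mathbf Ey_j(B)^2\le j^{-4}$, so it is admissible. By the Borel–Cantelli lemma, a.s. for all large $j$,

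$$\max_{N_j\le n\le2N_j}\frac{\|\hat R_n\|_{\mathcal E}}{r_n}\ \ge\ \max_{N_j\le n\le2N_j}\frac{|y_j(\hat R_n)|}{r_n}\ \ge\ cj.\tag{3.14}$$

Taking $r_n=\varepsilon_n\rho_n$ proves (b) when $\{\mu_n\}$ is unbounded.

Suppose finally that $\{\mu_n\}$ is bounded. Then $\rho_n\asymp a_n:=\min\{1,\theta_n\mu_n\}$. Consider the points $t_l=t_0+lC_1\lambda_n$, $0\le l\le\lambda_n^{-1/2}$, where $C_1$ is large. By (3.10) and integration by parts, a.s. and uniformly in $l$,

$$\hat Z_n'(t_l)=n^{-1/2}\int\kappa_{\lambda_n}(t_l,s)\,W(ds,n)+o(\lambda_n^{-1/2}).$$

These integrals are independent centred normal variables with variances of order $1/\lambda_n$. They form at least $n^{1/9}$ disjoint pairs of neighbours. The normal tail estimate and the Borel–Cantelli lemma give a.s., for all large $n$,

$$\max_l|\hat Z_n'(t_{l+1})-\hat Z_n'(t_l)|\ge c(\lambda_n^{-1}\log n)^{1/2}.\tag{3.15}$$

The numbers $\nu_n=\sqrt n\lambda_na_n=\min\{1/\mu_n,\theta_n\}$ satisfy $c\le\nu_n\le\theta_n$ and $\nu_{n+1}/\nu_n\to1$. By the ordinary LIL, $Z_n(t_0)/\nu_n$ has upper limit at least $(t_0(1-t_0))^{1/2}$ and negative lower limit. Its steps tend to zero while it stays bounded. Hence any fixed small $\tau>0$ is a.s. one of its limit points.

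The oscillation of $Z_n$ over intervals of length $C_1\lambda_n^{1/2}$ tends to zero a.s. Together with (2.4) and (3.1), this gives $Q_n^*(t_l)=-Z_n(t_0)+o(1)$ uniformly in $l$. Along a random subsequence we therefore have $q_n(t_l)-t_l=-(\tau+o(1))a_n\lambda_n$. Taylor's formula and (2.4) yield

$$\big|R_n^*(t_l)-\tau a_n\lambda_n\hat Z_n'(t_l)\big|\le(C\tau^2+o(1))\,a_n(\lambda_n\log n)^{1/2}.$$

Take $\tau$ small. By (3.15) and (3.1), a.s. for infinitely many $n$,

$$\max_l|\hat R_n(t_{l+1})-\hat R_n(t_l)|\ge c\rho_n(\lambda_n\log n)^{1/2}.\tag{3.16}$$

Choose a continuous $\bar\varepsilon\ge0$ on $[0,1]$ with $\bar\varepsilon(0)=0$ and $\bar\varepsilon(C_1\lambda_n)\ge\varepsilon_n^{1/2}$ for large $n$. Let $\mathcal E$ consist of those $x\in C(J)$ for which

$$\bar\varepsilon(|s-t|)\,\frac{x(s)-x(t)}{\big(|s-t|\log(3/|s-t|)\big)^{1/2}}$$

tends to zero uniformly as $|s-t|\to0$. Its norm is $\|x\|$ plus the supremum of the modulus of this expression. The space is isometric to a closed subspace of $C(J)\times C(J^2)$, and it carries the bridge by Lévy's modulus of continuity. By (3.16), a.s. $\|\hat R_n\|_{\mathcal E}\ge c\varepsilon_n^{1/2}\rho_n$ infinitely often. This proves (b) and the theorem. ∎

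## 4. A short account of applications

Conditions 2.1 and 2.2 remain in force.

**(i) When the remainder vanishes in every norm.** *We have $\|\hat R_n\|_{\mathcal E}\to0$ a.s. for every admissible $\mathcal E$ if and only if $\liminf\sqrt n\lambda_n>0$.*

This condition says that $\rho_n$ is bounded, so sufficiency follows from Theorem 3.1(a). If it fails, (3.13) holds with $r_n=1$, and (3.14) gives a space in which $\hat R_n$ is a.s. unbounded.

For $\lambda_n=n^{-1/3}$, the theorem gives the rate $o(n^{-1/6}(\log\log n)^{1/2})$ in every admissible norm, and no rate of smaller order holds in all of them.

**(ii) Strassen's law for smoothed quantiles.** *The sequence $\{\hat Q_n/\theta_n\}$ is a.s. relatively compact with limit set $H$ in every admissible space if and only if*

$$\lambda_n\ge n^{-1/2}(\log n)^{-C}\quad\text{for some $C$ and all large $n$}.\tag{4.1}$$

Condition (4.1) is equivalent to $\rho_n=O(\theta_n)$. Sufficiency follows from Theorems 2.1 and 3.1(a), since $H=-H$. If (4.1) fails, (3.13) holds with $r_n=\theta_n$. Then (3.14) and Theorem 2.1 show that $\hat Q_n/\theta_n$ is a.s. unbounded in some admissible space.

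One explicit space serves for all $\frac12<\alpha<1$. Take the norm

$$\|x\|+\sup_{h>0,\ t_0+h\in J}\frac{|x(t_0+h)-x(t_0)|}{h^{1/2}(\log(3/h))^{1/4}}$$

on the continuous functions for which the ratio tends to zero with $h$. This space is admissible by the local LIL for Brownian motion. In it $\hat Z_n/\theta_n$ has limit set $H$, whereas Lemma 3.2 gives $\limsup(\log n)^{-1/4}\|\hat Q_n\|_{\mathcal E}>0$ a.s.

**(iii) Linear functionals.** The threshold is already detected by a single linear statistic. *Condition (4.1) holds if and only if, for every $\phi\in L^2(J)$,*

$$\limsup_{n\to\infty}\theta_n^{-1}\int_J\phi\,d\hat Q_n=\Big(\int_J\phi^2-\Big(\int_J\phi\Big)^2\Big)^{1/2}\quad\text{a.s.}\tag{4.2}$$

For step functions, (4.2) and its analogue for $\hat Z_n$ follow from (2.4), (3.1) and the ordinary LIL. For a subgaussian sequence, (2.5) and the Borel–Cantelli lemma extend such a statement to all of $L^2(J)$ by approximation. This applies to $\hat Z_n/\theta_n$ always, and to $\hat Q_n/\theta_n$ under (4.1).

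If (4.1) fails, take $r_n=\theta_n$ in (3.14) and put

$$\phi=\sum_jj^{-2}h_j^{-1/2}1_{[t_0,t_0+h_j]}\in L^2(J).$$

Eventually $\|\hat R_n\|\le n^{-c}$ and $\|\hat R_n'\|\le n$. Choose the $N_j$ so sparse that $\sum_{i<j}h_i^{-1/2}\le N_j^c$ and $h_{j+1}^{1/2}\le1/N_j$. Then $\int\phi\,d\hat R_n=y_j(\hat R_n)+O(1)$ for $N_j\le n\le2N_j$. Hence $\limsup\theta_n^{-1}|\int\phi\,d\hat Q_n|=\infty$ a.s., and (4.2) fails for $\phi$ or $-\phi$.

**(iv) Approximation by a Kiefer process.** By the compact LIL for Gaussian vectors [11, Chapter 8], $K(\cdot,n)/(\sqrt n\theta_n)$ is a.s. relatively compact in every admissible space. Under (4.1), this fact, (ii) and convergence in the supremum norm give

$$\|\hat Q_n+n^{-1/2}K(\cdot,n)\|_{\mathcal E}=o(\theta_n)\quad\text{a.s.}$$

for the Kiefer process in (3.10) and every admissible $\mathcal E$. If (4.1) fails, (ii) provides an admissible space in which no coupling of $\hat Q_n$ with a normed Kiefer process has a.s. error $O(\theta_n)$.
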